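# Sharp risk bounds for a tuning-free estimator of the expected discounted penalty function in the compound Poisson model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the Gerber–Shiu function of a compound Poisson risk process observed on $[0,T]$, with known premium rate. The estimator is the Gerber–Shiu function of the empirical model, after one claim has been removed and the discount rate $\delta$ has been replaced by $\max(\delta,1/T)$. We bound its MISE on $\mathbb R_+$ for every $T$, assuming only an integrability condition on the penalty and, if $\delta=0$, a positive safety loading. Under these assumptions, we find the moment condition that is necessary and sufficient for the rate $1/T$ in the local minimax sense. When it holds, the estimator attains the optimal constant. For power penalties, it attains the minimax rate on moment classes with a fixed minimal loading, including heavy-tailed classes where this rate is slower than $1/T$. For the ruin probability, under a moment bound of order $p>3/2$, we determine the order of the minimax risk jointly in $T$ and the loading.

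**MSC2020 subject classifications:** Primary 62G05, 62P05; secondary 62C20, 91G70.

**Keywords and phrases:** Gerber–Shiu function, classical risk model, plug-in estimator, minimax risk, heavy tails, safety loading.

## 1. Introduction

### 1.1. The statistical problem

In the compound Poisson model, the reserve of an insurer at time $t$ is
$$U_t=u+ct-\sum_{i=1}^{N_t}X_i .$$
Here $u\ge0$ and $c>0$. Claims arrive according to a Poisson process $(N_t)$ of intensity $\lambda$, and their sizes are independent copies of a positive random variable $X$, independent of $(N_t)$. Let $\tau(u):=\inf\{t:U_t<0\}$. Given a discount rate $\delta\ge0$ and a measurable penalty $w\ge0$, the function of Gerber and Shiu (1998) is
$$\phi(u):=\mathbb E\left[e^{-\delta\tau(u)}w\big(U_{\tau(u)-},|U_{\tau(u)}|\big)\mathbf 1_{\tau(u)<\infty}\right].$$
For $w=1$, it is the ruin probability if $\delta=0$, and the Laplace transform of the ruin time if $\delta>0$. We set $\theta:=\lambda\mathbb E[X]/c\in(0,\infty]$ and
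$$W_\delta(y):=\int_0^y\left(\int_u^y e^{-\delta(x-u)/c}\,w(x,y-x)\,dx\right)^2du .$$

**Assumption 1.** If $\delta=0$, then $\theta<1$.

**Assumption 2.** $\mathbb E\big[W_\delta(X)^{1/2}\big]<\infty$.

**Observations and goal.** The quantities $c,\delta,w$ are known, while $\lambda$ and the law of $X$ are not. From the path $(U_t)_{0\le t\le T}$, we want to estimate $\phi$ with the smallest possible mean integrated squared error (MISE) on $\mathbb R_+$.

For the ruin probability, the asymptotic theory is classical. Hipp (1989) proposed efficient estimators at a fixed initial capital, and Pitts (1994) and Politis (2003) proved limit theorems for plug-in estimators. For general penalties, Shimizu (2011, 2012) used regularized Laplace inversion. Zhang and Su (2018) introduced a Laguerre deconvolution estimator, whose stochastic squared error with $m$ coefficients they bounded by $\mathcal O_{\mathbb P}(m/T)$. Su and Yu (2020) proved its pointwise asymptotic normality when $\delta=0$. Irie and Shimizu (2024) obtained limit theorems for Laguerre estimators of scale functions, with a fixed number of coefficients.

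The strongest MISE result that we know of is due to Dussap (2022, Corollary 2.7 and Theorem 4.2). The Laguerre–Fourier estimator of that paper has MISE $\mathcal O(1/T)$ under an integrability condition on $w$ and the following requirements:

- a number $\theta_0$ with $\theta<\theta_0<1$ is known;
- $\phi$ and two auxiliary functions lie in Sobolev–Laguerre spaces, and three dimensions are large enough in terms of their regularities;
- $\mathbb E[W_0(X)]<\infty$ if $\delta=0$, and $\mathbb E[W_0(X)^2]<\infty$ if $\delta>0$.

For the ruin probability, the constant in that bound grows at least like $(1-\theta)^{-6}$ as $\theta\to1$. No lower bound is given.

In this paper, we define an estimator $\tilde\phi$ that has no tuning parameter. Under Assumptions 1 and 2 we prove the following.

1. For every $T>0$, with an absolute constant $C$,
$$\mathbb E\|\tilde\phi-\phi\|_{L^2}^2\le C\,\frac{\lambda\,\mathbb E[W_\delta(X)]}{c^2\,T\,\eta_0^3},\qquad \eta_0:=\max\Big(1-\theta,\frac{\delta}{\delta+\lambda}\Big).\tag{1}$$
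No smoothness and no prior bound on $\theta$ are used. For the Laplace transform of the ruin time, the condition $\mathbb E[X^6]<\infty$ is replaced by $\mathbb E[X]<\infty$.
2. The condition $\mathbb E[W_\delta(X)]<\infty$ is necessary for the rate $1/T$ in the local minimax sense. When it holds, $cT$ times the MISE converges to an explicit constant, which is locally asymptotically minimax.
3. If only $\mathbb E[W_\delta(X)^{r/2}]<\infty$ for some $r\in(1,2)$, the MISE is $\mathcal O(T^{-(2-2/r)})$. For power penalties, the resulting rates are minimax on moment classes.
4. For the ruin probability, under a moment bound of order $p>3/2$, we find the order of the minimax risk as a function of both $T$ and the loading. In particular, the exponent $3$ in (1) cannot be lowered.

The plug-in principle is the one used by Hipp, Pitts and Politis. Removing extreme observations is a standard device in mean estimation (Mori, 1976; Lugosi and Mendelson, 2021), where the exponent in point 3 also appears (Devroye et al., 2016). Our lower bounds use the methods of van Trees and Le Cam. The main new step is a deviation inequality for the empirical Lundberg root that holds for every claim distribution (Lemma 6.3). It shows that discounting at rate $1/T$ is enough to stabilize the empirical renewal equation.

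**Outline of the paper.** Section 2 defines the estimator and bounds its risk. Section 3 gives the exact constant and the local lower bound. Section 4 deals with minimax rates, and Section 5 concludes. The proofs are in Section 6.

### 1.2. Notations and preliminaries on the Gerber–Shiu function

- $\|\cdot\|$ and $\|\cdot\|_1$ are the norms of $L^2(\mathbb R_+)$ and $L^1(\mathbb R_+)$, and $\|\cdot\|_{\rm op}$ is the operator norm on $L^2(\mathbb R_+)$. Functions on $\mathbb R_+$ are extended by zero.
- $\mathcal Ff(\omega):=\int e^{i\omega x}f(x)\,dx$.
- $x\lesssim y$ means $x\le Cy$, where $C$ is absolute unless stated otherwise. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

We use the normalized parameters
$$n:=cT,\qquad q:=\frac\delta c,\qquad \nu:=\frac\lambda c\,\mathbb P[X\in\cdot\,].$$
The observed claim sizes then form a Poisson process on $(0,\infty)$ with intensity $n\nu$, and $\theta=\int y\,\nu(dy)$. When $\nu$ varies, we write $\phi_\nu$ and $\mathbb E_\nu$.

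For $s\ge0$, let $D_sf(u):=\int_u^\infty e^{-s(x-u)}f(x)\,dx$ be the operator of Dickson and Hipp (2001). For $y>0$, put
$$w_y(x):=w(x,y-x)\mathbf 1_{0\le x<y},\qquad G_{s,y}(x):=e^{-s(y-x)}\mathbf 1_{0\le x<y},\qquad H_{s,y}:=D_sw_y,$$
and $S(y):=\|H_{q,y}\|=W_\delta(y)^{1/2}$. Since $H_{s,y}$ decreases with $s$ and is supported in $[0,y]$,
$$\|H_{s,y}\|\le S(y),\qquad \|H_{s,y}\|_1\le\sqrt y\,S(y)\qquad(s\ge q).\tag{2}$$

The function $\kappa(s):=s-\int(1-e^{-sy})\,\nu(dy)$ is convex and vanishes at $0$. Under Assumption 1, the Lundberg equation $\kappa(s)=q$ has a unique non-negative root $\rho$. It satisfies $q\le\rho\le q+\lambda/c$, and $\rho=0$ if $q=0$. Define
$$g:=\int G_{\rho,y}\,\nu(dy),\qquad h:=\int H_{\rho,y}\,\nu(dy),\qquad \eta:=1-\|g\|_1 .$$
Then $\eta=q/\rho$ if $q>0$, and $\eta=1-\theta$ if $q=0$. Moreover, $\eta$ is non-decreasing in $q$ and $\eta\ge\eta_0>0$. The operator $Rf:=\sum_{k\ge0}g^{*k}*f$ is the inverse of $f\mapsto f-g*f$. Its norm is at most $1/\eta$ on both $L^1$ and $L^2$, and $\|Rf\|\ge\|f\|/2$.

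**Theorem 1.1** (Gerber and Shiu (1998)). *Under Assumption 1, $\phi=Rh$. In particular, $\phi=g*\phi+h$.*

This formula does not require a claim density, nor the condition $\theta<1$ when $\delta>0$. Indeed, for $u=0$, the discounted joint law of the reserve before ruin and of the claim causing ruin is $e^{-\rho x}\mathbf 1_{x<y}\,dx\,\nu(dy)$, by Kyprianou (2014, Corollary 8.8) and the compensation formula. Splitting the path at its successive new minima gives the series $Rh$. By (2), Assumption 2 ensures that $h$ and $\phi$ belong to $L^2(\mathbb R_+)$.

We call a pair $(\nu',q')$ *admissible* if $\nu'$ is a finite measure, $\int S\,d\nu'<\infty$, $q'\ge q$, and $\int y\,d\nu'<1$ in case $q'=0$. The construction above applies to any such pair. It produces objects $\kappa',\rho',g',h',\eta',R'$ and $\phi':=R'h'\in L^2(\mathbb R_+)$.

## 2. The discounted plug-in estimator

Let
$$\hat\nu(E):=\frac1n\,\#\{i\le N_T:X_i\in E\},\qquad \bar q:=\max(q,1/n).$$
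Let $\tilde\nu$ be defined as $\hat\nu$, but leaving out the first claim that maximizes $S(X_i)$. If there is no claim, $\tilde\nu:=0$. We define

- $\hat\phi$ as the function $\phi'$ attached to $(\hat\nu,\bar q)$;
- $\tilde\phi$ as the function $\phi'$ attached to $(\tilde\nu,\bar q)$.

Explicitly, $\hat\rho$ is the positive solution of $cs-\frac1T\sum_i(1-e^{-sX_i})=\max(\delta,1/T)$, and $\hat\phi$ solves
$$\hat\phi=\hat g*\hat\phi+\hat h,\qquad \hat g=\frac1n\sum_{i=1}^{N_T}G_{\hat\rho,X_i},\qquad \hat h=\frac1n\sum_{i=1}^{N_T}H_{\hat\rho,X_i}.$$

Some regularization is unavoidable when $\delta=0$. With positive probability the empirical model has a negative loading, and its ruin probability is then identically $1$. In contrast, $\|\hat g\|_1=1-\bar q/\hat\rho<1$ for every sample. The removal of one claim is used only to handle the case $\mathbb E[W_\delta(X)]=\infty$.

**Theorem 2.1.** *Under Assumptions 1 and 2, for all $T>0$ and $t\in(0,\infty]$,*
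$$\mathbb E\|\tilde\phi-\phi\|^2\lesssim\frac1{\eta^2}\left\{\frac1n\int_{S\le t}S^2\,d\nu+\Big(\int_{S>t}S\,d\nu\Big)^2+\frac{Q_t}n\right\},$$
*where*
$$Q_t:=\min\left\{\frac1\eta\Big(\int_{S\le t}\sqrt y\,S(y)\,\nu(dy)\Big)^2,\ \frac1q\Big(\int_{S\le t}S\,d\nu\Big)^2\right\},$$
*the second entry being $+\infty$ if $q=0$. For $t=\infty$, the bound also holds for $\hat\phi$.*

The level $t$ appears in the bound but not in the estimator, so it can be optimized freely.

**Corollary 2.2.** *Under Assumptions 1 and 2, $\mathbb E\|\tilde\phi-\phi\|^2\to0$ as $T\to\infty$. If $r\in(1,2]$ and $B_r:=\frac\lambda c\mathbb E[W_\delta(X)^{r/2}]$ is finite, then for all $T>0$,*
$$\mathbb E\|\tilde\phi-\phi\|^2\lesssim\frac{B_r^{2/r}}{\eta_0^3\,(cT)^{2-2/r}} .$$
*For $r=2$ this is (1), and it also holds for $\hat\phi$.*

The theorem also improves the known bounds for Laguerre deconvolution. Let $\psi_k(x)=\sqrt2L_k(2x)e^{-x}$ be the Laguerre basis, and let $\Pi_m$ be the orthogonal projection on the span of $\psi_0,\dots,\psi_{m-1}$. Put $\hat b_k:=\langle\hat g,\psi_k\rangle$, $\hat b_{-1}:=0$ and $\hat c_k:=\langle\hat h,\psi_k\rangle$. Define $\hat\phi_m^{\rm Lag}:=\sum_{k<m}\hat a_k\psi_k$ by the triangular system
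$$\hat a_k=\hat c_k+\frac1{\sqrt2}\sum_{j=0}^k(\hat b_{k-j}-\hat b_{k-j-1})\,\hat a_j .\tag{3}$$
When $\delta T\ge1$, this is exactly the estimator of Zhang and Su (2018).

**Corollary 2.3.** *We have $\hat\phi_m^{\rm Lag}=\Pi_m\hat\phi$. Hence, under Assumptions 1 and 2, for all $m\ge1$ and $T>0$,*
$$\mathbb E\|\hat\phi_m^{\rm Lag}-\phi\|^2\le\|\phi-\Pi_m\phi\|^2+C\,\frac{\lambda\,\mathbb E[W_\delta(X)]}{c^2\,T\,\eta_0^3},$$
*with $C$ an absolute constant.*

**Remark 2.4.** The deconvolution bounds of Zhang and Su (2018) and Dussap (2022, Theorems 3.3 and 3.6) have variance terms of order $m/T$ or larger. Corollary 2.3 shows that the factor $m$ is not inherent to the method: no bias-variance compromise is needed.

## 3. Exact asymptotic risk and lower bound

For $s\ge q$ and $y>0$, let
$$K_{s,y}:=G_{s,y}*\phi-(1-e^{-sy})D_s\phi,\qquad \Gamma_{s,y}:=H_{s,y}+K_{s,y},$$
where the term containing $D_s$ is omitted if $s=0$. Young's inequality gives
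$$\|K_{s,y}\|\le2\min(y,1/s)\,\|\phi\| .\tag{4}$$
The influence of a claim of size $y$, and the associated variance, are
$$\Psi_y:=R\,\Gamma_{\rho,y},\qquad V:=\int\|\Psi_y\|^2\,\nu(dy)\in[0,\infty].$$
For $L\ge0$, let $\mathcal N_n(L)$ be the set of measures $(1+a)\nu$, where $a$ is a measurable function with $\|a\|_\infty\le L/\sqrt n$. For large $n$, all of them satisfy Assumptions 1 and 2 if $\nu$ does.

**Theorem 3.1.** *We make Assumptions 1 and 2, and we let $T\to\infty$ with $c,\delta,w,\nu$ fixed.*

1. *$V$ is finite if and only if $\mathbb E[W_\delta(X)]$ is finite.*
2. *If $V<\infty$, then for $\phi^*\in\{\hat\phi,\tilde\phi\}$ and every $L\ge0$,*
$$\sup_{\nu'\in\mathcal N_n(L)}\Big|\,n\,\mathbb E_{\nu'}\|\phi^*-\phi_{\nu'}\|^2-V\Big|\longrightarrow0 .$$
3. *Whether $V$ is finite or not,*
$$\lim_{L\to\infty}\ \liminf_{T\to\infty}\ \inf_{\check\phi}\ \sup_{\nu'\in\mathcal N_n(L)}n\,\mathbb E_{\nu'}\|\check\phi-\phi_{\nu'}\|^2\ge V,$$
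*where the infimum is over all estimators based on $(U_t)_{0\le t\le T}$.*

Thus, if $\mathbb E[W_\delta(X)]=\infty$, no estimator has MISE $\mathcal O(1/T)$ uniformly on a set $\{(1+a)\nu:\|a\|_\infty\le b\}$, however small $b>0$ is.

## 4. Minimax convergence rates

For $p>1$, $M>0$ and $0<\varepsilon\le1/2$, let $\mathcal C$ be the class of finite measures $\nu$ such that
$$\int y\,\nu(dy)\le1-\varepsilon,\qquad\int y^p\,\nu(dy)\le M .$$
The minimax risk is $\mathcal R_n:=\inf_{\check\phi}\sup_{\nu\in\mathcal C}\mathbb E_\nu\|\check\phi-\phi_\nu\|^2$. Our lower bounds use only claim distributions with densities, so the results are unchanged if a density is required.

### 4.1. Power penalties

Let $w(x,y)=x^k(x+y)^\ell$ with $k,\ell\ge0$. This family contains the ruin probability, the Laplace transform of the ruin time and the expected size of the claim causing ruin. Put
$$\beta:=\begin{cases}2k+2\ell+3&\text{if }\delta=0,\\ 2k+2\ell+1&\text{if }\delta>0.\end{cases}$$
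The proof below shows that $W_\delta(y)$ is of order $y^\beta$ at infinity. The condition of Theorem 3.1 therefore reads $\mathbb E[X^\beta]<\infty$. For $\delta>0$, Dussap (2022) requires a moment of order $2\beta+4$.

**Theorem 4.1.** *Let $w$ be a power penalty and $p>\max(1,\beta/2)$. Then, as $T\to\infty$,*
$$\mathcal R_n\asymp\sup_{\nu\in\mathcal C}\mathbb E_\nu\|\tilde\phi-\phi_\nu\|^2\asymp n^{-\min(1,\;2-\beta/p)},$$
*with constants depending on $k,\ell,q,p,M,\varepsilon$.*

### 4.2. The ruin probability under a small loading

We now let $\varepsilon$ vary with $T$ in an arbitrary way.

**Theorem 4.2.** *Let $w=1$, $\delta=0$ and $p>3/2$. Put $\gamma:=\min(1,p-1)$ and $n_0:=\varepsilon^{-1-1/\gamma}$. For all $n>0$ and $0<\varepsilon\le1/2$,*
$$\mathcal R_n\asymp\begin{cases}\varepsilon^{-1/\gamma}&\text{if }n\le n_0,\\[1mm] \dfrac1{\varepsilon^3n}+\dfrac1{\varepsilon^2n^{2-3/p}}&\text{if }n\ge n_0,\end{cases}$$
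*with constants depending only on $p$ and $M$. This order is attained by the zero function if $n\le n_0$, and by $\tilde\phi$ if $n\ge n_0$.*

For $n\le n_0$, the data cannot improve the order of the worst-case risk. For $n\ge n_0$, the estimator $\tilde\phi$ is rate-optimal without knowledge of $p$, $M$ or $\varepsilon$.

## 5. Conclusion

Under Assumptions 1 and 2, a single estimator attains the rate $1/T$, with the optimal constant, whenever this rate is locally attainable. For power penalties, it also attains the minimax rates on the heavier-tailed classes of Section 4. The Laguerre coefficients of the plug-in estimator can be computed from the triangular system (3).

We have not optimized the absolute constant in Theorem 2.1. Rates slower than $1/T$ are shown to be optimal only for power penalties, and the dependence on the loading only for the ruin probability.

## 6. Proofs

Integrals of functions with values in $L^1$ or $L^2$ are Bochner integrals.

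### 6.1. A perturbation identity

**Lemma 6.1.** *For $s>0$ and $s'\ge0$, let $J_{s,s'}:=I+(s'-s)D_s$.*

1. *We have $\|J_{s,s'}\|_{\rm op}\le\max(1,s'/s)$, and $J_{s,0}f\to f$ as $s\to0$ for every $f\in L^2$. If $s'>0$, then $J_{s,s'}D_{s'}=D_s$.*
2. *If $s,s'\ge q$ and $S(y)<\infty$, then*
$$K_{s,y}=D_s\big(\phi(\cdot-y)-\phi\big),\qquad J_{s,s'}K_{s',y}=K_{s,y},\qquad J_{s,s'}H_{s',y}=H_{s,y}.$$

*Proof.* The operator $D_s$ is the convolution with $e^{sx}\mathbf 1_{x<0}$, followed by restriction to $\mathbb R_+$. Before restriction, $D_s$ and $J_{s,s'}$ have the Fourier multipliers $1/(s+i\omega)$ and $(s'+i\omega)/(s+i\omega)$. The norm bound and the convergence follow from Plancherel's theorem and dominated convergence.

Next, $e^{-sx}-e^{-s'x}=(s'-s)\int_0^xe^{-sv}e^{-s'(x-v)}dv$. By Tonelli's theorem, $J_{s,s'}D_{s'}f=D_sf$ for every $f\ge0$ such that $D_{s'}f\in L^2$. This gives the identity for $H$ and, by linearity, the end of point 1.

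A change of variable gives
$$D_s\big(\phi(\cdot-y)\big)(u)=\int_{u-y}^\infty e^{-s(x+y-u)}\phi(x)\,dx=G_{s,y}*\phi(u)+e^{-sy}D_s\phi(u),$$
which is the formula for $K_{s,y}$. If $s'>0$, the identity $J_{s,s'}K_{s',y}=K_{s,y}$ follows from point 1. If $s'=0$, it follows from the multipliers above, since $\mathcal FK_{0,y}=(e^{i\omega y}-1)\mathcal F\phi/(i\omega)$. ∎

The next lemma is a form of the resolvent identity. The functions $\Gamma_{s,y}$ in it are built from $\phi$, not from $\phi'$.

**Lemma 6.2.** *For every admissible pair $(\nu',q')$,*
$$\phi'-\phi=R'\left[\int\Gamma_{\rho',y}\,(\nu'-\nu)(dy)-(q'-q)D_{\rho'}\phi\right],$$
*where the last term is omitted if $q'=q$.*

*Proof.* The integrals exist by (2) and (4). Since $\phi'-\phi=R'(h'+g'*\phi-\phi)$, we must show that the bracket equals $h'+g'*\phi-\phi$. If $q'=0$, then $\rho=\rho'=0$ and this follows from $\phi=h+g*\phi$.

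Let $q'>0$. The two Lundberg equations give
$$\int\Gamma_{\rho',y}\,\nu'(dy)=h'+g'*\phi-(\rho'-q')D_{\rho'}\phi,\qquad\int\Gamma_{\rho,y}\,\nu(dy)=\phi-(\rho-q)D_\rho\phi,$$
the very last term being absent if $q=0$. Applying $J_{\rho',\rho}$ to the second equality yields
$$\int\Gamma_{\rho',y}\,\nu(dy)=\phi-(\rho'-q)D_{\rho'}\phi .$$
We subtract this from the first equality. ∎

### 6.2. Proofs of Section 2

Let $\bar\rho$ be the positive root of $\kappa(s)=\bar q$. Set
$$\bar\eta:=\bar q/\bar\rho\ge\eta,\qquad\Lambda:=\max(1,\hat\rho/\bar\rho).$$

**Lemma 6.3.** *For all $x\ge1$,*
$$\mathbb P[\hat\rho\ge x\bar\rho]\le\exp\Big(-n\bar q\,\frac{(x-1)^2}x\Big)\le e^{2-x}.$$
*In particular, each moment of $\Lambda$ is bounded by a constant depending only on its order. Moreover, adding one claim to the sample multiplies $\Lambda$ by at most $2$.*

*Proof.* Let $s=x\bar\rho$ and $b=1-1/x$. Since $1-e^{-v}\le v$, we have for $z\ge0$
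$$e^{b(1-e^{-z})}-1=\int_0^zb\,e^{-v}e^{b(1-e^{-v})}dv\le\int_0^zb\,e^{-v/x}dv=bx(1-e^{-z/x}).$$
We take $z=sy$. The exponential formula for Poisson processes and the definition of $\bar\rho$ give
$$\mathbb E\exp\Big(b\sum_i(1-e^{-sX_i})\Big)\le\exp\Big(nbx\int(1-e^{-\bar\rho y})\,\nu(dy)\Big)=\exp\big(nbx(\bar\rho-\bar q)\big).$$
If $\hat\rho\ge s$, then $\hat\kappa(s)\le\bar q$ by convexity, that is, $\sum_i(1-e^{-sX_i})\ge n(x\bar\rho-\bar q)$. By Markov's inequality, this has probability at most $\exp(-nb(x-1)\bar q)$. This is the first bound, and the second follows from $n\bar q\ge1$.

By convexity again, $\hat\kappa(2\hat\rho)\ge2\bar q$. An additional claim lowers $\hat\kappa$ by at most $1/n\le\bar q$, so the new root is at most $2\hat\rho$. ∎

The next lemma handles the dependence between $\Lambda$ and the sample without any additional moment.

**Lemma 6.4.** *Let $f:(0,\infty)\to L^2(\mathbb R_+)$ and $\sigma:(0,\infty)\to[0,\infty]$ be measurable, with $b:=\int\|f\|^2d\nu<\infty$. Then*
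$$\mathbb E\Big[\Lambda^2\sum_i\sigma(X_i)\Big]\lesssim n\int\sigma\,d\nu,\qquad\mathbb E\Big[\Lambda^2\sum_{i\ne j}\sigma(X_i)\sigma(X_j)\Big]\lesssim\Big(n\int\sigma\,d\nu\Big)^2,\tag{5}$$
$$\mathbb E\Big[\Lambda^2\Big\|\int f\,d(\hat\nu-\nu)\Big\|^2\Big]\lesssim\frac bn.\tag{6}$$

*Proof.* Let $\mathcal X$ denote the sample. For $F\ge0$, the Mecke formula states that
$$\mathbb E\sum_iF(X_i,\mathcal X)=n\int\mathbb EF(y,\mathcal X\cup\{y\})\,\nu(dy),$$
where points are counted with multiplicity. The analogous formula for sums over $i\neq j$ has two added points (Last and Penrose, 2017, Theorems 4.1 and 4.4). Together with Lemma 6.3, these formulas give (5).

For (6), we may assume $b>0$. Let $E:=\{\|f\|^2>nb\}$, so that $n\nu(E)\le1$, and let $\xi:=n\int_{E^c}f\,d(\hat\nu-\nu)$. Take coordinates in an orthonormal basis and put $\Sigma_{jk}:=n\int_{E^c}f_jf_k\,d\nu$. The cumulants of Poisson integrals give
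$$\mathbb E\|\xi\|^4=\sum_{j,k}\Big(\Sigma_{jj}\Sigma_{kk}+2\Sigma_{jk}^2+n\int_{E^c}f_j^2f_k^2\,d\nu\Big)\le4(nb)^2 .$$
Hence $\mathbb E[\Lambda^2\|\xi\|^2]\lesssim nb$ by the Cauchy–Schwarz inequality.

On $E$, we have $n\int_E\|f\|\,d\nu\le\sqrt{nb}$. The number $N_E$ of claims in $E$ is Poisson with mean at most $1$. By the Mecke formula and Lemma 6.3,
$$\mathbb E\Big[\Lambda^2\Big(\sum_{X_i\in E}\|f(X_i)\|\Big)^2\Big]\le\mathbb E\Big[\Lambda^2N_E\sum_i\|f(X_i)\|^2\Big]\le4nb\,\mathbb E[\Lambda^2(N_E+1)]\lesssim nb .$$
Adding the three contributions and dividing by $n^2$ proves (6). ∎

**Lemma 6.5.** *For every $t\in(0,\infty]$,*
$$\frac1{\bar\eta^2}\left\{\frac1n\int\|K_{\bar\rho,y}\|^2\,\nu(dy)+(\bar q-q)^2\|D_{\bar\rho}\phi\|^2\right\}\le\frac6{\eta^2}\left\{\frac{Q_t}n+\Big(\int_{S>t}S\,d\nu\Big)^2\right\}.$$

*Proof.* Let
$$\chi(\omega):=i\omega+\int(1-e^{i\omega y})\,\nu(dy),\qquad a(\omega):=\operatorname{Re}\chi(\omega)=\frac12\int|e^{i\omega y}-1|^2\,\nu(dy).$$
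Since $\mathcal FG_{\rho,y}=(e^{i\omega y}-e^{-\rho y})/(\rho+i\omega)$, the Lundberg equation gives
$$(\rho+i\omega)(1-\mathcal Fg)=q+\chi.\tag{7}$$
By Lemma 6.1 and $\mathcal F\phi=\mathcal Fh/(1-\mathcal Fg)$, the left side of the lemma is at most $\frac1{2\pi}\int\Xi\,|\mathcal Fh|^2d\omega$, where
$$\Xi:=\frac{2a/n+(\bar q-q)^2}{\bar\eta^2(\bar\rho^2+\omega^2)\,|1-\mathcal Fg|^2}.$$
We write $\Xi=\Xi_1+\Xi_2$, according to the two terms of the numerator. We claim that
$$\sup\Xi\le\frac3{n\bar q\,\eta^2},\qquad\frac1{2\pi}\int\Xi\,d\omega\le\frac3{n\eta^3}.\tag{8}$$

- *The term $\Xi_2$.* It vanishes unless $\bar q=1/n$. In that case, $|1-\mathcal Fg|\ge\eta$ gives $\Xi_2\le\eta^{-2}\bar\rho^2/(\bar\rho^2+\omega^2)$. So $\sup\Xi_2\le\eta^{-2}$ and $\frac1{2\pi}\int\Xi_2\le\bar\rho/(2\eta^2)\le1/(2n\eta^3)$.

- *The supremum of $\Xi_1$.* By (7), $a\le|q+\chi|\le|\bar\rho+i\omega|\,|1-\mathcal Fg|$. Hence $\Xi_1\le2/(n\bar\eta^2\bar\rho\eta)\le2/(n\bar q\eta^2)$.

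- *The integral of $\Xi_1$.* By (7), $\Xi_1\le2a/(n\eta^2|q+\chi|^2)$, so it suffices to prove
$$\frac1{2\pi}\int\frac{a}{|q+\chi|^2}\,d\omega\le\frac1\eta.\tag{9}$$
We argue as in the Chung–Fuchs criterion. For $q'>q$, let $\rho',g'$ be attached to $(\nu,q')$. On the whole line, put $v:=\sum_{k\ge0}g'^{*k}*(e^{\rho'x}\mathbf 1_{x<0})$. Then $v$ is integrable, $0\le v\le1/\eta$, and $\mathcal Fv=1/(q'+\chi)$ by (7). Integrating $v$ against a centered Gaussian density of variance $b$ gives
$$\frac1{2\pi}\int\frac{q'+a}{|q'+\chi|^2}\,e^{-b\omega^2/2}\,d\omega\le\frac1\eta .$$
Letting $b\downarrow0$ and $q'\downarrow q$, we get (9) by Fatou's lemma.

This proves (8). Now write $h=h_1+h_2$ with $h_1:=\int_{S\le t}H_{\rho,y}\,\nu(dy)$. By (8), (2) and $n\bar q\ge1$,
$$\frac1{2\pi}\int\Xi|\mathcal Fh_1|^2\le\frac3{n\eta^2}\min\Big(\frac{\|h_1\|_1^2}\eta,\frac{\|h_1\|^2}{\bar q}\Big)\le\frac{3Q_t}{n\eta^2},$$
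$$\frac1{2\pi}\int\Xi|\mathcal Fh_2|^2\le\frac3{\eta^2}\Big(\int_{S>t}S\,d\nu\Big)^2 .$$
The lemma follows from $|\mathcal Fh|^2\le2|\mathcal Fh_1|^2+2|\mathcal Fh_2|^2$. ∎

*Proof of Theorem 2.1.* We may assume that the right side is finite. Let $\nu^*=\tilde\nu$; if $t=\infty$, we also allow $\nu^*=\hat\nu$. Starred objects are attached to $(\nu^*,\bar q)$. Since $\nu^*\le\hat\nu$, we have $\rho^*\le\hat\rho$. By Lemmas 6.1 and 6.2,
$$\phi^*-\phi=R^*J_{\rho^*,\bar\rho}\big[Z-(\bar q-q)D_{\bar\rho}\phi\big],\qquad Z:=\int\Gamma_{\bar\rho,y}\,(\nu^*-\nu)(dy),$$
and
$$\|R^*J_{\rho^*,\bar\rho}\|_{\rm op}\le\frac{\rho^*}{\bar q}\max\Big(1,\frac{\bar\rho}{\rho^*}\Big)\le\frac\Lambda{\bar\eta}.\tag{10}$$

Put $f(y):=K_{\bar\rho,y}+H_{\bar\rho,y}\mathbf 1_{S(y)\le t}$ and $\sigma:=S\mathbf 1_{S>t}$. By (2),
$$\|Z\|\le\Big\|\int f\,d(\hat\nu-\nu)\Big\|+\frac1n\Big(\sum_i\|f(X_i)\|^2\Big)^{1/2}+\int\sigma\,d\nu^*+\int\sigma\,d\nu,$$
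where the second term accounts for the removed claim.

The last two terms vanish if $t=\infty$. Otherwise, let $\sigma_1\ge\sigma_2\ge\cdots$ be the ordered values of the $\sigma(X_i)$. The removed claim has the value $\sigma_1$. Since $\sum_{i\ge2}\sigma_i^2\le\sigma_1\sum_{i\ge2}\sigma_i$,
$$\Big(n\int\sigma\,d\tilde\nu\Big)^2=\Big(\sum_{i\ge2}\sigma_i\Big)^2\le\sum_{i\ne j}\sigma_i\sigma_j .$$
Lemma 6.4 therefore yields
$$\mathbb E[\Lambda^2\|Z\|^2]\lesssim\frac1n\int_{S\le t}S^2\,d\nu+\frac1n\int\|K_{\bar\rho,y}\|^2\,\nu(dy)+\Big(\int_{S>t}S\,d\nu\Big)^2 .$$
We conclude with (10), Lemma 6.5 and $\bar\eta\ge\eta$. ∎

*Proof of Corollary 2.2.* By the Cauchy–Schwarz inequality,
$$Q_t\le\min\Big(\frac\theta\eta,\frac\lambda\delta\Big)\int_{S\le t}S^2\,d\nu\le\frac1{\eta_0}\int_{S\le t}S^2\,d\nu .$$
So the risk is at most an absolute constant times
$$\frac1{\eta_0^3}\left\{\frac1n\int_{S\le t}S^2\,d\nu+\Big(\int_{S>t}S\,d\nu\Big)^2\right\}.$$
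With $t=\sqrt n$, this tends to zero under Assumption 2. If $0<B_r<\infty$, the braces are at most $t^{2-r}B_r/n+t^{2-2r}B_r^2$, and we choose $t=(nB_r)^{1/r}$. If $r=2$ or $B_r=0$, we can take $t=\infty$. ∎

*Proof of Corollary 2.3.* The Laguerre functions satisfy the classical relation $\psi_i*\psi_j=(\psi_{i+j}-\psi_{i+j+1})/\sqrt2$. The bilinear form $(f_1,f_2)\mapsto\langle f_1*f_2,\psi_k\rangle$ is continuous on $L^2\times L^2$, because $\psi_k\in L^1$. Expanding $\hat\phi=\hat g*\hat\phi+\hat h$ thus shows that the coefficients of $\hat\phi$ solve (3). The solution is unique, since $\hat b_0/\sqrt2\le\|\hat g\|_1<1$. Finally,
$$\|\Pi_m\hat\phi-\phi\|^2\le\|\phi-\Pi_m\phi\|^2+\|\hat\phi-\phi\|^2,$$
and we apply Corollary 2.2. ∎

### 6.3. Proof of Theorem 3.1

**Lemma 6.6.** *Let $(\nu'_j,q'_j)$ be admissible pairs, with $\nu_j'$ possibly random and $q'_j\to q$. Assume that, for every Borel set $E$, $\mathbb E\nu'_j(E)\le2\nu(E)$ and $\nu'_j(E)\to\nu(E)$ in probability. Then, in probability,*
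$$\rho'_j\to\rho,\qquad\|g'_j-g\|_1\to0,\qquad\|R'_j-R\|_{\rm op}\to0 .$$

*Proof.* Approximation by simple functions shows that $\int f\,d\nu'_j\to\int f\,d\nu$ in probability, for every Bochner $\nu$-integrable $f$. In particular, $\kappa'_j(s)\to\kappa(s)$ for each $s$. As $\kappa<q$ on $(0,\rho)$ and $\kappa>q$ on $(\rho,\infty)$, we get $\rho'_j\to\rho$.

For small $b>0$, put $s_-=\max(\rho-b,0)$ and $s_+=\rho+b$. With probability tending to one,
$$\int G_{s_+,y}\,\nu'_j(dy)\le g'_j\le\int G_{s_-,y}\,\nu'_j(dy).$$
In $L^1(\mathbb R_+)$, both bounds converge in probability to the corresponding $\nu$-integrals. These tend to $g$ as $b\to0$, by dominated convergence. Hence $\|g_j'-g\|_1\to0$. The last assertion follows from $(R'_j-R)f=R'_j\big((g'_j-g)*Rf\big)$. ∎

From now on, $\Gamma_y:=\Gamma_{\rho,y}$. By (2) and (4), $\int\|\Gamma_y\|\,\nu(dy)<\infty$. For $\nu'=(1+a)\nu$ and $q'=q$, Lemmas 6.1 and 6.2 give
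$$\phi_{\nu'}-\phi=R'J_{\rho',\rho}\int a(y)\Gamma_y\,\nu(dy),$$
where $J_{\rho',\rho}$ is replaced by $I$ if $q=0$. By Lemma 6.6, $R'J_{\rho',\rho}\to R$ in operator norm as $\|a\|_\infty\to0$. Therefore
$$\Big\|\phi_{(1+a)\nu}-\phi-\int a(y)\Psi_y\,\nu(dy)\Big\|=o(\|a\|_\infty).\tag{11}$$

*Proof of point 1.* Since $\|f\|/2\le\|Rf\|\le\|f\|/\eta$, the constant $V$ is finite if and only if $\int\|\Gamma_y\|^2\,\nu(dy)$ is.

If $q>0$, then $\|K_{\rho,y}\|$ is bounded by (4). Also, $\|H_{\rho,y}\|\le S(y)\le(\rho/q)\|H_{\rho,y}\|$ by (2) and Lemma 6.1. The equivalence follows.

If $q=0$, then $\Gamma_y\ge H_{0,y}\ge0$, so $V<\infty$ implies $\int S^2d\nu<\infty$. Conversely, if $\int S^2d\nu<\infty$, then $\|h\|_1^2\le\theta\int S^2d\nu$ by (2), and so $\phi\in L^1$. Thus $\|K_{0,y}\|^2\le y\|\phi\|_1^2$, which is $\nu$-integrable. ∎

*Proof of point 2.* Take any sequence $T\to\infty$ and any $\nu_n\in\mathcal N_n(L)$, and let the data follow $\nu_n$. We attach $\bar\rho,\bar\eta,\Lambda$ to $\nu_n$, while $\phi,\rho,R,\Gamma$ remain attached to $\nu$. In this proof, constants may depend on $L,\nu,q$. By Lemma 6.6, $\bar\eta$ stays bounded away from zero.

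Let $\nu^*\in\{\hat\nu,\tilde\nu\}$ and $A_n:=R^*J_{\rho^*,\rho}$. As in (10),
$$\|A_n\|_{\rm op}\le\max(\rho^*,\rho)/\bar q\lesssim\Lambda .$$
By Lemmas 6.1 and 6.6, $A_nf\to Rf$ in probability for each $f\in L^2$. As all moments of $\Lambda$ are bounded,
$$\mathbb E\|(A_n-R)f\|^4\to0\qquad(f\in L^2).\tag{12}$$
Lemma 6.2 gives $\phi^*-\phi=\int\Psi_y\,(\hat\nu-\nu)(dy)+\Delta_1-\Delta_2-\Delta_3$, where
$$\Delta_1:=(A_n-R)\int\Gamma\,d(\hat\nu-\nu),\qquad\Delta_2:=A_n\int\Gamma\,d(\hat\nu-\nu^*),\qquad\Delta_3:=(\bar q-q)R^*D_{\rho^*}\phi .$$
We show that $n\,\mathbb E\|\Delta_j\|^2\to0$ for each $j$.

- *First term.* By (6) under $\nu_n$, and since $|\nu_n-\nu|\le L\nu/\sqrt n$,
$$n\,\mathbb E\Big\|(A_n-R)\int f\,d(\hat\nu-\nu)\Big\|^2\lesssim\int\|f\|^2d\nu$$
for every square-integrable $L^2$-valued $f$. By density, it is enough to treat $\Gamma_y=\mathbf 1_E(y)f_0$ with $f_0\in L^2$. In that case, $\sqrt n(\hat\nu-\nu)(E)$ has a bounded fourth moment, and we conclude by (12) and the Cauchy–Schwarz inequality.

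- *Second term.* We have $\|\Delta_2\|\lesssim\Lambda\max_i\|\Gamma_{X_i}\|/n$. By (5), for every $b>0$,
$$n\,\mathbb E\|\Delta_2\|^2\lesssim\frac{b^2}n+\int_{\|\Gamma\|>b}\|\Gamma\|^2d\nu .$$
We let $n\to\infty$, then $b\to\infty$.

- *Third term.* If $q>0$, it vanishes for large $n$. If $q=0$, then (10), $\phi\ge0$ and $\bar\rho\ge1/n$ give $\|\Delta_3\|\lesssim\Lambda\|D_{1/n}\phi\|/n$. The operators $\sqrt sD_s:L^1\to L^2$ have norm at most $1$. As $s\to0$, they tend to zero on each bounded function with compact support, hence on each function of $L^1$. We saw in point 1 that $\phi\in L^1$. Thus $\|D_{1/n}\phi\|^2=o(n)$, as required.

Combining this with (11), we get
$$n\,\mathbb E\Big\|\phi^*-\phi_{\nu_n}-\int\Psi\,d(\hat\nu-\nu_n)\Big\|^2\to0 .$$
Finally, $n\,\mathbb E\|\int\Psi\,d(\hat\nu-\nu_n)\|^2=\int\|\Psi\|^2d\nu_n\to V$. The sequence $(\nu_n)$ was arbitrary, so the convergence is uniform. ∎

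*Proof of point 3.* Let $E_1,\dots,E_d$ be sets of positive $\nu$-measure that partition $(0,\infty)$ up to a null set. Put $v_j:=\int_{E_j}\Psi\,d\nu$. Consider the measures $(1+a)\nu$ with $a=\sum_ja_j\mathbf 1_{E_j}$. We give the $a_j$ independent priors with density
$$\frac{\sqrt n}L\cos^2\Big(\frac{\pi\sqrt n\,x}{2L}\Big),\qquad|x|\le L/\sqrt n .$$
This density has Fisher information $\pi^2n/L^2$.

If $N_j$ is the number of claims in $E_j$, the likelihood of the path is proportional to $\prod_j(1+a_j)^{N_j}e^{-na_j\nu(E_j)}$. So the $a_j$ remain independent given the data, and the Bayes risk for estimating $\phi+\sum_ja_jv_j$ equals
$$\sum_j\|v_j\|^2\,\mathbb E\operatorname{Var}(a_j\mid N_j).$$

The van Trees inequality (Gill and Levit, 1995) bounds a quadratic Bayes risk from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The Fisher information of $N_j$ is $n\nu(E_j)/(1+a_j)$, so
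$$n\,\mathbb E\operatorname{Var}(a_j\mid N_j)\ge\Big(\frac{\nu(E_j)}{1-L/\sqrt n}+\frac{\pi^2}{L^2}\Big)^{-1}.$$
By (11), replacing $\phi+\sum_ja_jv_j$ with $\phi_{(1+a)\nu}$ changes the square root of the Bayes risk by $o(n^{-1/2})$. Letting $T\to\infty$ and then $L\to\infty$, we find that the left side of point 3 is at least $\sum_j\|v_j\|^2/\nu(E_j)$.

This sum is $\int\|\bar\Psi\|^2d\nu$, where $\bar\Psi$ is obtained by averaging $\Psi$ over each cell. Along refining finite partitions that generate the Borel sets, $\bar\Psi\to\Psi$ $\nu$-almost everywhere, by the martingale convergence theorem for Bochner integrable functions. Fatou's lemma gives the lower bound $V$. ∎

### 6.4. Proofs of Section 4

In this subsection, constants depend on the parameters listed in each theorem.

For two measures $\nu_0,\nu_1$, the Hellinger affinity between the laws of the observations is $\exp(-\frac n2\int(\sqrt{d\nu_0}-\sqrt{d\nu_1})^2)$. Le Cam's inequality states that $\int d\mathbb P_0\wedge d\mathbb P_1$ is at least half the squared affinity (Tsybakov, 2009, Section 2.4). Hence, for $\nu_0,\nu_1\in\mathcal C$,
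$$\mathcal R_n\ge\frac18\,\|\phi_{\nu_1}-\phi_{\nu_0}\|^2\exp\Big(-n\int\big(\sqrt{d\nu_0}-\sqrt{d\nu_1}\big)^2\Big).\tag{13}$$

For $0<\vartheta<1$, let $e_\vartheta(dy):=\vartheta\mu_0^{-2}e^{-y/\mu_0}dy$, so that $\int y\,de_\vartheta=\vartheta$. We fix $\mu_0=\mu_0(p,M)$ so small that $\int y^p\,de_\vartheta\le M/2$ for all $\vartheta$.

Let $z:=n^{1/p}$ and $\alpha:=\min(1/3,\,2^{-p-1}M)$, and let $\pi_z$ be the uniform distribution on $[z,2z]$. Both proofs use the pair
$$\nu_0:=e_{1-3\varepsilon/2},\qquad\nu_1:=\nu_0+\frac\alpha n\,\pi_z .\tag{14}$$
If $z/n\le\varepsilon$, both measures belong to $\mathcal C$, and the exponential factor in (13) is at least $e^{-\alpha}$.

*Proof of Theorem 4.1.* Here $w_y(x)=x^ky^\ell\mathbf 1_{0\le x<y}\le y^{k+\ell}$, so $S(y)\lesssim y^{\beta/2}$ for all $y>0$. Let $r:=\min(2,2p/\beta)\in(1,2]$. Since $1\le\min(\beta,p)\le p$, we have on $\mathcal C$
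$$B_r\lesssim\int y^{\min(\beta,p)}\,\nu(dy)\le1+M .$$
Corollary 2.2 gives the upper bound.

For $y\ge z$ and $u\in[z/4,z/2]$,
$$H_{s,y}(u)\ge z^\ell(z/4)^k\int_0^{z/2}e^{-sv}\,dv .$$
For large $z$, this gives $S(z)\gtrsim z^{\beta/2}$ and $\|\int H_{s,y}\,\pi_z(dy)\|\gtrsim z^{\beta/2}$, uniformly in $s\in[q,q/\varepsilon]$.

Let $K$ and $\Gamma$ be attached to $\nu_0$. If $q=0$, then $K_{0,y}\ge0$. If $q>0$, then $\|K_{s,y}\|$ is bounded by (4). In both cases, for large $z$,
$$\Big\|\int\Gamma_{s,y}\,\pi_z(dy)\Big\|\gtrsim z^{\beta/2},\qquad s\in[q,q/\varepsilon].\tag{15}$$
The Lundberg root of every measure in $\mathcal C$ lies in $[q,q/\varepsilon]$. For large $n$, Lemma 6.2 and (15) therefore give $\|\phi_{\nu_1}-\phi_{\nu_0}\|\gtrsim z^{\beta/2}/n$. By (13), $\mathcal R_n\gtrsim n^{\beta/p-2}$.

Inequality (15) also shows that $V>0$ at $\nu_0$. For each $L$, the neighbourhood $\mathcal N_n(L)$ of $\nu_0$ is eventually contained in $\mathcal C$. So Theorem 3.1 gives $\mathcal R_n\gtrsim1/n$. ∎

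*Proof of Theorem 4.2.* Here $H_{0,y}(u)=(y-u)_+$ and $S(y)^2=y^3/3$. We first assume $n\ge n_0$, which implies $n\ge\varepsilon^{-2}$ and $z/n\le\varepsilon$.

- *Upper bound.* If $p\ge3$, we use (1). If $p<3$, we apply Theorem 2.1 with $t=S(z)$. The moment bound gives
$$\frac1n\int_{y\le z}y^3\,d\nu+\Big(\int_{y>z}y^{3/2}\,d\nu\Big)^2\lesssim\frac{z^3}{n^2},\qquad\frac{Q_t}n\lesssim\frac1{n\varepsilon}\Big(\int_{y\le z}y^2\,d\nu\Big)^2 .$$
If $p\ge2$, the last expression is $\lesssim1/(n\varepsilon)$. If $p<2$, it is $\lesssim z^{4-2p}/(n\varepsilon)=z^4/(n^3\varepsilon)\le z^3/n^2$. Since $\eta\ge\varepsilon$ and $z^3/n^2=n^{3/p-2}$, the upper bound follows.

- *Lower bound, first term.* The ruin probability of $e_\vartheta$ is $\vartheta e^{-(1-\vartheta)u/\mu_0}$. We compare $\vartheta=1-\varepsilon$ with $\vartheta=1-\varepsilon-b$, where $b:=1/(2\sqrt n)\le\varepsilon/2$. The exponential factor in (13) is at least $e^{-1/(4\mu_0)}$. On $[\mu_0/\varepsilon,2\mu_0/\varepsilon]$, the two ruin probabilities differ by at least $\frac14e^{-2}(1-e^{-b/\varepsilon})\gtrsim b/\varepsilon$. Hence $\mathcal R_n\gtrsim1/(\varepsilon^3n)$.

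- *Lower bound, second term.* We may assume that this term is the larger one, that is, $z^{3-p}\ge1/\varepsilon$. Then $z\ge1/\varepsilon$: this is immediate if $p\ge2$, and it follows from $n\ge n_0$ if $p<2$. For the pair (14), we have $g_1\ge g_0$ and $h_1\ge h_0$, so $\phi_{\nu_1}-\phi_{\nu_0}\ge R_0(h_1-h_0)$. Moreover, $h_1-h_0\ge\alpha z/(2n)$ on $[0,z/2]$. With $\vartheta=1-3\varepsilon/2\ge1/4$, the operator $R_0-I$ is the convolution with $(\vartheta/\mu_0)e^{-(1-\vartheta)x/\mu_0}$. Thus, on $[z/4,z/2]$,
$$\phi_{\nu_1}-\phi_{\nu_0}\ge\frac{\alpha z}{2n}\cdot\frac\vartheta{1-\vartheta}\Big(1-e^{-(1-\vartheta)z/(4\mu_0)}\Big)\gtrsim\frac z{n\varepsilon}.$$
By (13), $\mathcal R_n\gtrsim z^3/(n^2\varepsilon^2)$.

Now let $n\le n_0$. The minimax risk is non-increasing in the observation time, so $\mathcal R_n\ge\mathcal R_{n_0}\gtrsim\varepsilon^{-1/\gamma}$ by the bounds just proved.

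For the upper bound, the Pollaczek–Khinchine formula gives $\phi(u)=\mathbb P[Y>u]$. Here $Y$ is a geometric sum, with mean number of terms $\theta/(1-\theta)$, of independent variables with density $g/\theta$. Since $x\mapsto x^\gamma$ is subadditive,
$$\mathbb E[Y^\gamma]\le\frac1{1-\theta}\int_0^\infty x^\gamma g(x)\,dx\le\frac1\varepsilon\int y^{1+\gamma}\,\nu(dy)\le\frac{1+M}\varepsilon .$$
So $\phi(u)\le\min\{1,(1+M)\varepsilon^{-1}u^{-\gamma}\}$. As $\gamma>1/2$, integration gives $\|\phi\|^2\lesssim\varepsilon^{-1/\gamma}$, which bounds the risk of the zero function. ∎
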